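# A short convergence proof for the variable fixing Gauss-Seidel algorithm for ℓ₁-regularized least-squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porcelli and Rinaldi proposed a two-block Gauss-Seidel algorithm for ℓ₁-regularized least-squares that sets some variables to zero at every iteration, according to a test governed by two tolerances. Their main theorem states that its limit points are optimal when the penalty parameter exceeds $\|A\|_2^2$ and the tolerances come from an identification function, whose values along the iterates are understood to tend to zero.

We give a short, self-contained proof that applies one elementary inequality twice. Under the same bound on the penalty parameter, it shows that the whole sequence converges to a solution for any tolerances that tend to zero. Small examples show that this condition on the tolerances cannot be dropped.

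**Keywords** Gauss-Seidel Algorithm, Variable Fixing, Iterative Shrinkage-Thresholding, Fejér Monotonicity, ℓ₁-regularized least-squares.

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\lambda>0$, consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=\frac12\|Ax-b\|_2^2+\lambda\|x\|_1. \tag{1}$$

A basic method for Problem (1) is the *Iterative Shrinkage-Thresholding (IST)* algorithm (see e.g. [1, 6]). Since solutions are typically sparse, work can be saved by guessing their zero components and not updating them. The *two-block VF-NLCGS algorithm* of Porcelli and Rinaldi [11] does this by means of a test with two tolerances, which are chosen through an identification function in the spirit of [8]. Their main result [11, Theorem 2] states that every limit point of the iterates is optimal. (Our references to statements in [11], and our comments on them, concern the version dated November 7, 2013.)

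The only earlier proof of this theorem known to us is the one in [11]. It combines an exact penalty reformulation, a convergence theorem for block Gauss-Seidel methods, two identification results, a coercivity result, a proof that the steps tend to zero, and a case analysis of the optimality conditions. It also relies on a descent inequality that can fail when a nonzero variable is set to zero (see Section 4). De Santis, Lucidi and Rinaldi [7] later obtained descent for a different test and a different algorithm.

One may instead regard VF-NLCGS as a perturbed IST algorithm. The standard results on convergence of perturbed iterates ask for summable errors [4], and the bounds in [12] need the errors to decay fast enough. The closest analysis is that of Fest et al. [9], who replace $\lambda$ by $\lambda_k$ at iteration $k$ and assume $\sum_k|\lambda_k-\lambda|<\infty$. No such rate is assumed for the tolerances in [11].

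The purpose of this note is to prove the theorem directly. We show that the whole sequence converges to a solution whenever the penalty parameter exceeds $\|A\|_2^2$ and the tolerances tend to zero. The key point is that variable fixing adds to the usual IST inequality an error term that involves *only the fixed components of the comparison point*. This term tends to zero, which yields one optimal limit point. Close to that point the term is exactly zero, so the iterates cannot move away from it.

The tools are classical. Without the error term, the inequality is that of Beck and Teboulle [1, Lemma 2.3], and perturbed versions are summed in [9, 12]. Obtaining an optimal limit point from such an inequality is standard for subgradient methods (see e.g. [5]). Trapping the iterates near a limit point is the idea of the capture theorem [3] and of local or eventual Fejér monotonicity (see e.g. [2, 10]). The fact that, near a given point, only its zero components pass the test is one half of [11, Proposition 4]. Our contribution is the form of the error term and the resulting short argument. None of these results is invoked in the proofs.

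Section 2 sets the notation. Section 3 recalls the algorithm and contains the whole proof. Section 4 discusses the hypotheses by means of examples, and Section 5 concludes.

## 2 Problem formulation

Let $f(x)=\frac12\|Ax-b\|_2^2$ and $g(x)=A^T(Ax-b)$, and let $A_i$ be the $i$th column of $A$. Expanding the square gives

$$f(y)=f(x)+g(x)^T(y-x)+\tfrac12\|A(y-x)\|_2^2. \tag{2}$$

The function $F$ is continuous and $F(x)\ge\lambda\|x\|_1$, so $F$ attains its minimum value $F^\star$.

In [11], Problem (1) is written as

$$\min_{x,w}\ f(x)+\lambda e^Tw\qquad\text{s.t.}\quad -w\le x\le w, \tag{3}$$

where $e=(1,\dots,1)^T$. For given $x$ the best $w$ is $|x|$, taken componentwise. Hence the solutions of (3) are the pairs $(x^\star,|x^\star|)$ with $x^\star$ a solution of (1). The algorithm is defined through the function

$$\Phi(x,z)=f(x)+g(x)^T(z-x)+\frac c2\|z-x\|_2^2,$$

where $c$ is the *penalty parameter*.

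## 3 The variable fixing algorithm

### 3.1 The scheme

**Algorithm 1** Two-block VF-NLCGS [11, Algorithm 2]

**Require:** $c>\|A\|_2^2$, tolerances $\xi^0,\delta^0\ge0$, a point $x^0=z^0\in\mathbb R^n$.

**For** $k=0,1,\dots$

- **Step 1.** Let $x^{k+1}$ minimize $\Phi(\cdot,z^k)$.
- **Step 2.** Let $I^k=\{i:\ |z_i^k|\le\xi^k,\ \ \|A_i\|_2\,\|Az^k-b\|_2\le\lambda+\delta^k\}$.
- **Step 3.** Let $(z^{k+1},w^{k+1})$ minimize $\Phi(x^{k+1},z)+\lambda e^Tw$ subject to $-w\le z\le w$ and $w_i=0$ for $i\in I^k$.
- **Step 4.** Choose the tolerances $\xi^{k+1},\delta^{k+1}\ge0$. (In [11] this step asks that they be reduced.)

By (2), $\Phi(x,z)=f(z)+\frac c2\|x-z\|_2^2-\frac12\|A(x-z)\|_2^2$, so Step 1 gives $x^{k+1}=z^k$. Step 3 then separates by components. It gives $w^{k+1}=|z^{k+1}|$ and

$$z_i^{k+1}=\begin{cases}0, & i\in I^k,\\[1mm] \displaystyle\arg\min_{t\in\mathbb R}\Big\{g_i(z^k)\,t+\frac c2(t-z_i^k)^2+\lambda|t|\Big\}, & i\notin I^k.\end{cases} \tag{4}$$

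### 3.2 Convergence

We first prove the basic inequality.

**Proposition 1.** *Let $c>\|A\|_2^2$ and $\varepsilon^k=c\,\xi^k+\delta^k$. For every $k$ and every $u\in\mathbb R^n$, the iterates of Algorithm 1 satisfy*

$$F(z^{k+1})-F(u)\ \le\ \frac c2\|z^k-u\|_2^2-\frac c2\|z^{k+1}-u\|_2^2+\varepsilon^k\sum_{i\in I^k}|u_i|. \tag{5}$$

*Proof.* Write $z=z^k$, $p=z^{k+1}$ and $s=c(z-p)-g(z)$. For $i\notin I^k$, the optimality condition of the scalar problem in (4) reads $s_ip_i=\lambda|p_i|$ and $|s_i|\le\lambda$. For $i\in I^k$ we have $p_i=0$, so again $s_ip_i=\lambda|p_i|$, and Step 2 gives

$$|s_i|\le c|z_i|+\|A_i\|_2\,\|Az-b\|_2\le\lambda+\varepsilon^k.$$

Therefore

$$\lambda\|p\|_1-\lambda\|u\|_1\le s^T(p-u)+\varepsilon^k\sum_{i\in I^k}|u_i|.$$

Expanding $f(p)$ and $f(u)$ around $z$ by (2), and using $c>\|A\|_2^2$, we also get

$$f(p)-f(u)\le g(z)^T(p-u)+\frac c2\|p-z\|_2^2.$$

Adding these two inequalities gives (5), because $s+g(z)=c(z-p)$ and

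$$2(z-p)^T(p-u)+\|p-z\|_2^2=\|z-u\|_2^2-\|p-u\|_2^2.\qquad\square$$

**Theorem 1.** *Let $c>\|A\|_2^2$, and suppose that $\xi^k\to0$ and $\delta^k\to0$. Then the sequences $\{x^k\}$ and $\{z^k\}$ generated by Algorithm 1 converge to a solution $x^\star$ of Problem (1). Consequently, $\{(x^k,w^k)\}$ converges to the solution $(x^\star,|x^\star|)$ of Problem (3).*

*Proof.* Since $x^{k+1}=z^k$ and $w^{k+1}=|z^{k+1}|$, it suffices to consider $\{z^k\}$.

*Some limit point is optimal.* Let $u$ be any solution of (1). Averaging (5) over $k=0,\dots,N-1$ gives

$$\frac1N\sum_{k=0}^{N-1}\big(F(z^{k+1})-F^\star\big)\le\frac{c\,\|z^0-u\|_2^2}{2N}+\frac{\|u\|_1}{N}\sum_{k=0}^{N-1}\varepsilon^k .$$

The right-hand side tends to zero, so $F(z^k)\to F^\star$ along a subsequence. This subsequence is bounded because $\lambda\|z^k\|_1\le F(z^k)$. It therefore has a limit point $x^\star$, and $F(x^\star)=F^\star$.

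*The whole sequence converges to it.* Take any $r>0$ so small that every nonzero component of $x^\star$ exceeds $2r$ in absolute value. Choose $\bar k$ such that $\|z^{\bar k}-x^\star\|_2\le r$ and $\xi^k\le r$ for all $k\ge\bar k$.

Suppose that $k\ge\bar k$ and $\|z^k-x^\star\|_2\le r$. Every $i\in I^k$ satisfies $|x_i^\star|\le|z_i^k|+r\le2r$, and hence $x_i^\star=0$. Thus, for $u=x^\star$, the last term of (5) is zero. The left-hand side of (5) is nonnegative, so

$$\|z^{k+1}-x^\star\|_2\le\|z^k-x^\star\|_2\le r.$$

By induction, $\|z^k-x^\star\|_2\le r$ for all $k\ge\bar k$. Since $r$ can be taken arbitrarily small, $z^k\to x^\star$. $\square$

We now turn to the tolerances used in [11]. There, $\rho:\mathbb R^n\to\mathbb R_+$ is called an *identification function* for a point $\bar x$, with respect to the iterates, if $\rho(\bar x)=0$ and

$$\frac{\rho(z^k)}{\|z^k-\bar x\|_2}\to+\infty\qquad\text{as } z^k\to\bar x,\ z^k\ne\bar x.$$

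It is also understood that $\rho(z^k)\to0$. This property is not written in [11, Definition 1], but it is used explicitly in the proof of [11, Proposition 4], on which the main theorem rests. We state it as a hypothesis, since the theorem is false without it (Section 4). As $x^{k+1}=z^k$, it is the same as $\rho(x^k)\to0$.

**Corollary 1** ([11, Theorem 2]). *Let $c>\|A\|_2^2$, and let $\{x^k\}$ be generated by Algorithm 1 with $\xi^k=\delta^k=\rho(x^k)$, where $\rho$ is an identification function and $\rho(x^k)\to0$. Then every limit point $x^\star$ of $\{x^k\}$, paired with $|x^\star|$, solves Problem (3).*

*Proof.* The tolerances tend to zero, so Theorem 1 applies. $\square$

The hypothesis $\rho(x^k)\to0$ is automatic if $\rho$ is continuous at $\bar x$ and $x^k\to\bar x$. It is also automatic if $\rho$ is continuous at $\bar x$, the point $\bar x$ is merely a limit point, and the tolerances never increase, as [11] prescribes. Indeed, a nonincreasing sequence with a subsequence tending to zero tends to zero.

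## 4 Examples

The following examples play no role in the proof. All of them use $A=(2\ \ 1)$, $b=3$, $\lambda=1$ and $c=6>\|A\|_2^2=5$. Note that $F(3/2,0)=3/2$.

**The algorithm need not descend.** Let $z^0=(3/2,0)$ and $\xi^0=\delta^0=2$. Both variables are fixed, so $z^1=0$ and $F$ rises from $3/2$ to $9/2$. The objective of Step 3 equals $3/2$ at $(z^0,|z^0|)$ and $27/4$ at $(z^1,w^1)$. Hence the first inequality in [11, (34)] can fail, because the previous iterate need not be feasible in Step 3. The proof of Theorem 1 makes no use of descent.

**The condition $\rho(x^k)\to0$ cannot be dropped.** Let $\bar x=(0,2)$, $\rho(\bar x)=0$, and $\rho(x)=1+\|x-\bar x\|_2$ for $x\ne\bar x$. Start from $z^0=(0,3)$ with $\xi^k=\delta^k=\rho(x^k)$. We claim that

$$z^k=\big(0,\ 2+(5/6)^k\big).$$

If this holds up to index $k$, then $1<\xi^k=\delta^k\le2$ and $|Az^k-b|<1$. Thus $I^k=\{1\}$, and (4) gives the formula for $k+1$. So $z^k\to\bar x$, the tolerances never increase, and $\rho$ meets the two conditions written in [11, Definition 1]. Yet $F(\bar x)=5/2$, so $\bar x$ is not optimal.

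**If the tolerances may increase, a vanishing subsequence is not enough.** Let $\rho(x)=5\|x\|_2^{1/2}$, which is a continuous identification function for the origin. Start from $z^0=0$ with $\xi^k=\delta^k=\rho(x^k)$. For $k=0,1$ the tolerances are zero and no variable is fixed, which gives $z^1=(5/6,1/3)$ and $z^2=(1,1/3)$. For $k=2,3$ the tolerances exceed $4$ and $5$ respectively, and both variables are fixed. Hence $x^4=z^4=0$ and the algorithm cycles. The origin is a limit point and is not optimal.

## 5 Conclusions

For a constant penalty parameter $c>\|A\|_2^2$ and tolerances that tend to zero, the convergence of VF-NLCGS follows from inequality (5) alone. The argument needs no exact penalty theory, no Gauss-Seidel convergence theorem, and no descent or summability property. It also strengthens the theorem of Porcelli and Rinaldi in two ways: the whole sequence converges, and the growth condition on the identification function is not needed. In particular, for such a constant $c$, it covers the geometrically decreasing tolerances that were used as a heuristic in the experiments of [11].
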